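\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\te}{\tau_{ext}}
\newcommand{\ml}{\underline{m}}
\newcommand{\mh}{\overline{m}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Semi-passive Velocity Field Control with Global Asymptotic Tracking and Near-Minimal Energy Injection for References below the Passivity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semi-passive controller may generate energy only while the total energy of a mechanical system and a fictitious flywheel is below a threshold. With such a controller, Dang, Honji and Wada obtained bounded tracking errors, for restricted initial states and with gains chosen from a bound on the external force. We show that the errors can be driven to zero from every initial state of the mechanical system, without knowledge of that bound. We assume full actuation, the inertia and Coriolis bounds of a revolute arm, and a bounded force. The reference has bounded velocity and acceleration, and its kinetic energy stays below the threshold by some margin. Our law is continuous and has a growing gain but bounded inputs. After a transient, the tracking errors and the distance of the energy from its operating band decay at any chosen exponential rate. For periodic references the energy condition is necessary, apart from the case of equality. The injected energy equals an explicit functional of the external work along the reference, up to a term bounded in time. No motion with exponentially decaying velocity and energy errors does better by more than a constant. The conclusions persist under hard limits on torque and actuator power if the reference and its slowed copies are strictly feasible.
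\end{abstract}

\begin{IEEEkeywords}
Energy injection, global tracking, power limit, robust control, semi-passive velocity field control (SPVFC).
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{robot} that is passive at its force--velocity port can deliver only a finite amount of energy to its surroundings. This makes passivity a natural safety requirement. It also means that the robot cannot keep moving against friction. A persistent task therefore requires the controller to generate some energy. The designer then needs to know which tasks remain possible when generation is restricted, and how much energy has to be generated.

Passive velocity field control, due to Li and Horowitz \cite{LH99,LH01}, stores energy in a fictitious flywheel and steers the velocity toward a multiple of a desired field. The multiple depends on the stored energy. Energy tanks play a similar role in \cite{KB}, and valves that limit their power are studied in \cite{SJH}. Mahony \cite{Mah} combines a passive interconnection with an energy pump and tracks trajectories of conservative systems up to a time shift. Barrier functions limit the kinetic energy in \cite{CLR,ZRC}. In \cite[Thm.~3]{CLR}, an unmodeled power inflow leaves a steady violation of the limit. Other work treats tracking with bounded inputs \cite{AZ,FKKD}, asymptotic tracking under disturbances \cite{QD,LT}, and regulation under power limits \cite{Sec}, without imposing passivity at the interaction port above an energy threshold.

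Passivity is relaxed by switching in \cite{Guo} and by continuous energy compensation in \cite{DHW24}. The closest work is the robust SPVFC of Dang, Honji and Wada \cite{DHW}. Their closed loop is passive above an energy level $k_-$ and lossless in a band $B_1=[k_-,k_+]$. Their main results, Theorems 3 and 4, state that the energy reaches $B_1$ and that the tracking errors are uniformly ultimately bounded. The gains must be chosen from a bound on the force. The initial errors are restricted, and the errors need not vanish even when no force acts. The generated energy is not estimated, and input saturation and a power valve are left for future work.

This paper keeps the augmented system and the passivity requirement of \cite{DHW} and gives a new control law. Under Assumption~\ref{as1} on the model and the reference, we prove the following.
\begin{enumerate}
\item Suppose that the kinetic energy $K_d$ of the reference satisfies $\sup_tK_d(t)<k_-$. For every initial state of the mechanical system and every bounded force, the tracking errors and the distance of the energy from $B_1$ tend to zero, eventually at a prescribed exponential rate. The force bound need not be known (Theorems~\ref{thE} and~\ref{thT}).
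\item No semi-passive controller can track asymptotically under all small forces unless $\limsup_tK_d(t)\le k_-$ (Theorem~\ref{thN}).
\item In the setting of item 1, the injected energy is least up to an additive constant, on the infinite horizon, among all motions with exponentially decaying velocity and energy errors. This includes motions planned with knowledge of the future force (Theorem~\ref{thI}).
\item The law can also enforce a compact convex torque limit and a limit on actuator power. Items 1 and 3 then hold for forces that satisfy the feasibility conditions of Assumption~\ref{as2}, with a known margin.
\end{enumerate}
Several ingredients are known. The flywheel and the idea of a target that waits for the robot come from \cite{LH99,LH01}. Time scaling under torque limits goes back to \cite{Hol,DN}. The velocity-error Lyapunov function is that of \cite{SL}, and vanishing boundary layers appear in \cite{QD,LT}. The functional in Theorem~\ref{thI} is the downward truncated variation, whose relation to reflection in an interval is known \cite{LG}. Our contribution is a law that achieves exact asymptotic tracking together with semi-passivity, and the determination of its energy threshold and energy cost.

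Section II fixes the setting. Section III contains the control law and its analysis. Section IV works out an example, Section V discusses limitations, and Section VI concludes.

\textbf{\textit{Notations:}} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|v\|_M=(v^\top M(q)v)^{1/2}$. We write $x^+=\max\{x,0\}$ and $[x]_0^1=\min\{x^+,1\}$. The Euclidean projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. The projection onto the ball $\{\|v\|\le\eps\}$ is $\sat_\eps$. Relations involving derivatives are meant almost everywhere.

\section{Preliminaries}
\subsection{Problem Formulation}
As in \cite{DHW}, we consider a fully actuated system with compensated gravity, augmented by a fictitious flywheel of inertia $m_f>0$:
\begin{equation}\label{sys}
M(q)\ddot q+C(q,\dot q)\dot q=\tau+\te,\qquad m_f\ddot q_f=\tau_f .
\end{equation}
Here $q\in\R^n$, the inputs are $\tau$ and $\tau_f$, and the force $\te$ is not measured. The reference is $q_d$, and $e_p(t)=q(t)-q_d(t)$.

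\begin{assumption}\label{as1}
$M$ is symmetric and $C^1$, the matrix $C(q,v)$ is linear in $v$, and $\dot M=C+C^\top$. There are positive constants $\ml,\mh,c_0$ such that, for all $q,q',v$,
\[
\ml\|v\|^2\le\|v\|_M^2\le\mh\|v\|^2,\qquad \|C(q,v)\|\le c_0\|v\|,\qquad \|C(q,v)-C(q',v)\|\le c_0\|q-q'\|\|v\|.
\]
The reference is $C^2$, with $\|\dot q_d\|\le v_d$ and $\ddot q_d$ bounded.
\end{assumption}

These bounds are standard for revolute arms, and they imply that $M$ is globally Lipschitz. Define the energies, the external power, and the power generated by the controller:
\[
K=\tfrac12\|\dot q\|_M^2,\quad k_f=\tfrac12m_f\dot q_f^2,\quad k^a=K+k_f,\quad P=\dot q^\top\te,\quad G=\dot q^\top\tau+\dot q_f\tau_f .
\]
Then
\begin{equation}\label{bal}
\dot K=\dot q^\top\tau+P,\qquad \dot k^a=P+G .
\end{equation}
The operating band is $B_1=[k_-,k_+]$, where $0<k_-<k_+$. In the notation of \cite{DHW}, $k_-=k_d^a-\delta_2$ and $k_+=k_d^a+\delta_3$. Along the reference we put
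\[
K_d=\tfrac12\dot q_d^\top M(q_d)\dot q_d,\qquad \tau_d=M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d,\qquad P_d=\dot q_d^\top\te .
\]

The torque must lie in $\cU(\dot q):=\{u\in\cU:\dot q^\top u\le\bar P\}$. We treat two cases together.
\begin{itemize}
\item \emph{Case I (the setting of \cite{DHW}):} $\cU=\R^n$ and $\bar P=\infty$.
\item \emph{Case II (limited actuation):} $\cU$ is compact and convex, $0\in\cU$, and $0<\bar P\le\infty$. We put $\bar u=\max_{u\in\cU}\|u\|$.
\end{itemize}
Let $\cD\subset\R^n$ be a nonempty set with $\|d\|\le\bar d$ for all $d\in\cD$, where $0<\bar d<\infty$. A \emph{$\cD$-force} is a measurable function $\te:[0,\infty)\to\cD$.

\begin{assumption}\label{as2}
There are $\Delta,\eta>0$ such that, for all $t\ge0$, $d\in\cD$, $\nu\in[0,1]$ and $\|w\|\le\eta$, the vector $y=\nu^2\tau_d(t)-d+w$ satisfies
\[
\text{(F1)}\ \ K_d(t)\le k_--4\Delta,\qquad
\text{(F2)}\ \ y\in\cU,\qquad
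\text{(F3)}\ \ \nu\,\dot q_d(t)^\top y\le\bar P-\eta .
\]
\end{assumption}

In Case I, conditions (F2) and (F3) hold for every $\cD$, and we take $\eta=1$. Assumption~\ref{as2} then says only that $\sup_tK_d(t)<k_-$. In Case II it also says that the motions $q_d(\nu t)$, $0\le\nu\le1$, respect the limits with a margin.

\subsection{Fundamental Theories}
\begin{definition}
A \emph{motion} is a solution of \eqref{sys} on $[0,\infty)$ with locally integrable inputs and $\tau\in\cU(\dot q)$. The inputs need not be generated causally. A motion is \emph{semi-passive} if $G\le0$ almost everywhere on $\{t:k^a(t)\ge k_-\}$. Its \emph{injected energy} is $I(t)=\int_0^tG^+$.
\end{definition}

By \eqref{bal}, a semi-passive motion satisfies the passivity inequality with storage $k^a$ on every interval where $k^a\ge k_-$. This is the property established in \cite[Thm.~2]{DHW}.

\begin{lemma}\label{lmP}
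Let $\mathcal C$ be closed and convex with $0\in\mathcal C$. Let $g\ge1/\rho>0$ and $u=\Pi_{\mathcal C}(-gz)$. Then $\|u\|\le g\|z\|$ and
\begin{equation}\label{proj}
z^\top u\le z^\top y+\rho\|y\|^2/4\qquad\text{for all }y\in\mathcal C .
\end{equation}
In particular $z^\top u\le0$. Moreover, the map $(v,x)\mapsto\Pi_{\cU(v)}(x)$ is continuous.
\end{lemma}
\begin{IEEEproof}
The projection is nonexpansive and fixes $0$, which gives the first bound. Its variational inequality gives $g\,z^\top(u-y)\le u^\top(y-u)\le\|y\|^2/4$, and \eqref{proj} follows.

Let $(v_j,x_j)\to(v,x)$. The points $\Pi_{\cU(v_j)}(x_j)$ are bounded, and each limit point $u$ lies in $\cU(v)$. If $y\in\cU(v)$ and $0<\beta<1$, then $\beta y\in\cU(v_j)$ for large $j$, because $\bar P>0$. Hence $\|x-u\|\le\|x-\beta y\|$. Letting $\beta\to1$ shows that $u=\Pi_{\cU(v)}(x)$.
\end{IEEEproof}

\begin{lemma}\label{lmC}
Let $x$ be locally absolutely continuous on an interval with initial point $t_1$, and let $p,\varrho>0$. The following hold on that interval.
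\begin{enumerate}
\item[(i)] If $\dot x\le0$ on $\{x>0\}$, then $x^+$ is nonincreasing.
\item[(ii)] If $\dot x\le-p$ on $\{x>0\}$, then $x\le0$ for $t\ge t_1+x^+(t_1)/p$.
\item[(iii)] If $\dot x\le-p-x^2/\varrho$ on $\{x>0\}$, then $x\le0$ for $t\ge t_1+\frac\pi2\sqrt{\varrho/p}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The derivative of $x^+$ is $\dot x$ on $\{x>0\}$ and zero elsewhere. This gives (i) and (ii). In (iii), the derivative of $\arctan(x/\sqrt{p\varrho})$ is at most $-\sqrt{p/\varrho}$ while $x>0$.
\end{IEEEproof}

\section{Main Results}
Assumption~\ref{as1} is in force throughout. Theorem~\ref{thT} is the main result.

\subsection{The Control Law}
Fix any rate $\lambda>0$ and any $\rho_0>0$, and put $\rho(t)=\rho_0e^{-2\lambda t}$. The other parameters are $\Delta\in(0,k_-/4]$ and $\eps\in(0,1]$. Let $E=k_--2\Delta$.

The reference is read at an internal time $\theta$, whose rate is limited by a second state $\xi$:
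\begin{equation}\label{clock}
\dot\theta=\nu:=\min\{\xi,\,1+\lambda(t-\theta)\},\qquad \dot\xi=\eps\big((1+\eps)h-\xi\big),\qquad \theta(0)=0,\quad\xi(0)=1+\eps .
\end{equation}
The velocity field $V$, the errors $e$ and $s$, and the gate $h$ are
\begin{gather}
e=q-q_d(\theta),\qquad V=\nu\,\dot q_d(\theta)-\sat_\eps(\lambda e),\qquad s=\dot q-V,\label{field}\\
N=\eps^{-1}\max\big\{\|s\|_M/\sqrt{\ml},\ \lambda\|e\|\big\},\qquad h=[2-2N]_0^1 .\label{gate}
\end{gather}
Here $\dot q_d(\theta)$ is the derivative of $q_d$ evaluated at $\theta$. The torque is
\begin{equation}\label{tau}
\tau=\Pi_{\cU(\dot q)}(-gz),\qquad z=\dot q-\chi V,\qquad \chi=\Big[\frac{E-K}{\Delta}\Big]_0^1,\qquad g=\frac{1+\|z\|}{\rho(t)} .
\end{equation}
The flywheel starts with any speed $\dot q_f(0)>0$. With $\Psi(x)=x^++(x^+)^2$ and $\omega=\min\{1,k_f/\Delta\}$, its input is
\begin{equation}\label{tauf}
\tau_f=\frac{G-\dot q^\top\tau}{\dot q_f},\qquad G=\frac1{\rho(t)}\Big(\frac{\Psi(k_--k^a)}{\omega}-\omega\,\Psi(k^a-k_+)\Big).
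\end{equation}
This $G$ is the generated power in \eqref{bal}.

\begin{remark}
The clock slows down when the errors are large and later recovers the lost time. The factor $\chi$ turns $\tau$ into a pure brake when $K\ge E$. The actuators therefore draw on the flywheel only when $K<E$. If the flywheel is nearly empty at such a time, then $k^a<k_-$ and injection is allowed. All energy compensation acts on the flywheel, so it does not disturb the tracking.
\end{remark}

By Lemma~\ref{lmP}, the feedback is continuous on $\{\dot q_f>0\}$, once $q_d$ is extended to negative times in any $C^2$ way. Carath\'eodory solutions therefore exist locally for every locally integrable force. All statements below hold for every maximal solution, so uniqueness is not needed. From \eqref{field},
\begin{equation}\label{edot}
\dot e=s-\sat_\eps(\lambda e),\qquad \tfrac{d}{dt}\|e\|\le\|s\|-\min\{\eps,\lambda\|e\|\}.
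\end{equation}

\begin{lemma}\label{lmA}
Along every solution, $0\le\theta\le t$ and $0\le\nu\le\xi\le1+\eps$. Let $\bar\nu=\min\{\nu,1\}$. For each $A_1>0$ there is a constant $c_2$, depending only on $A_1$, $\lambda$ and the bounds in Assumption~\ref{as1}, with the following property. At almost every time at which
\begin{equation}\label{good}
\|s\|\le A_1\eps\qquad\text{and}\qquad\big(\lambda\|e\|\le2\eps\ \text{ or }\ \xi\le\eps\big),
\end{equation}
we have
\begin{equation}\label{approx}
\|\dot q-\bar\nu\dot q_d(\theta)\|\le c_2\eps,\qquad |K-\bar\nu^2K_d(\theta)|\le c_2\eps,\qquad \|M(q)\dot V+C(q,\dot q)V-\bar\nu^2\tau_d(\theta)\|\le c_2\eps .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $0\le h\le1$, we have $0\le\xi\le1+\eps$ and $|\dot\xi|\le2\eps$. The lag $L=t-\theta$ satisfies $\dot L=1-\nu\ge-\lambda L$ and $L(0)=0$. Hence $L\ge0$, and so $\nu\ge0$ and $\theta\ge0$.

Almost everywhere, $\dot\nu$ is the derivative of a term that attains the minimum in \eqref{clock}. If this term is $1+\lambda L$, then $\lambda L\le\eps$ and $\dot\nu=-\lambda^2L$. In either case $|\dot\nu|\le(2+\lambda)\eps$.

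Assume \eqref{good}. Then $|\nu-\bar\nu|\le\eps$, $\|V-\nu\dot q_d(\theta)\|\le\eps$, and $\|\dot q-\nu\dot q_d(\theta)\|=\|\dot e\|\le(A_1+1)\eps$. This gives the first estimate. Since $\sat_\eps$ is 1-Lipschitz,
\[
\|\dot V-\nu^2\ddot q_d(\theta)\|\le\big((2+\lambda)v_d+\lambda(A_1+1)\big)\eps .
\]
Thus $K$ and $M\dot V+CV$ differ by $O(\eps)$ from
\[
\tfrac12\bar\nu^2\dot q_d(\theta)^\top M(q)\dot q_d(\theta)\qquad\text{and}\qquad\bar\nu^2\big(M(q)\ddot q_d(\theta)+C(q,\dot q_d(\theta))\dot q_d(\theta)\big),
\]
respectively. It remains to replace $q$ by $q_d(\theta)$. If $\lambda\|e\|\le2\eps$, this costs $O(\eps)$ by the Lipschitz bounds. If $\xi\le\eps$, it costs $O(\bar\nu^2)=O(\eps)$ by the uniform bounds.
\end{IEEEproof}

We now choose the parameters. Take $\Delta$ and $\eta$ from Assumption~\ref{as2}, and put
\[
c_1=1+v_d,\qquad A=\begin{cases}2c_1&\text{in Case I},\\4c_1(1+2\bar u/\eta)&\text{in Case II},\end{cases}\qquad A_1=A\sqrt{\mh/\ml}+c_1 .
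\]
Take $c_2\ge c_1$ from Lemma~\ref{lmA}. The only tuning requirement is
\begin{equation}\label{tune}
0<\eps\le1,\qquad \mh A^2\eps^2\le2E,\qquad c_2\eps\le\min\{\Delta,\eta/2\},\qquad\text{and in Case II}\quad c_2\bar u\eps\le\eta .
\end{equation}
In Case I this does not involve the force. The following constants are used only in the analysis:
\begin{equation}\label{const}
Y=\sup_t\|\tau_d(t)\|+\bar d+\eta,\quad a=\frac{\eta}{8\sqrt{\mh}},\quad b=\frac{\sqrt{\mh}\,Y^2}{\eta},\quad \bar p=\bar d\sqrt{\frac{2E}{\ml}},\quad \rho_*=\min\Big\{\frac1{6\lambda},\frac{a}{2\lambda b},\frac{\sqrt{\ml}\,\eps}{4b}\Big\}.
\end{equation}
Let $t_0\ge0$ be the first time at which $\rho\le\rho_*$. Note that $\rho_*Y^2\le\eta A\eps$. By the \emph{standing hypotheses} we mean that Assumption~\ref{as2} and \eqref{tune} hold and that $\te$ is a $\cD$-force.

\subsection{Passivity and Its Conditions}
The first result needs neither Assumption~\ref{as2} nor a bound on the force.

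\begin{theorem}\label{thP}
Let $\te$ be locally integrable. For all $q(0)$, $\dot q(0)$ and $\dot q_f(0)>0$, every maximal solution of \eqref{sys} under \eqref{clock}--\eqref{tauf} exists on $[0,\infty)$ and has $\dot q_f>0$. It is a semi-passive motion, and $G=0$ whenever $k^a\in B_1$.
\end{theorem}
\begin{IEEEproof}
The inclusion $\tau\in\cU(\dot q)$ and the claims on $G$ follow from \eqref{tau} and \eqref{tauf}. If $K\ge E$, then $z=\dot q$, so $\dot q^\top\tau\le0$ by Lemma~\ref{lmP}. With \eqref{bal} this gives
\begin{equation}\label{grow}
\tfrac{d}{dt}\sqrt{2K}\le\|\te\|/\sqrt{\ml}\qquad\text{on }\{K>E\}.
\end{equation}

Suppose that the maximal interval is bounded. By \eqref{grow} and Lemma~\ref{lmA}, the functions $\dot q,q,\theta,\xi$ and $\tau$ are bounded on it. Since $\dot k^a\le|P|$ on $\{k^a>k_-\}$, so are $k^a$, $\dot q_f$ and $q_f$.

Consider a time with $k_f\le\Delta$, and recall that $\dot k_f=G-\dot q^\top\tau$. If $K\ge E$, then $\dot k_f\ge G\ge-ck_f$ for a constant $c$. If $K<E$, then $k^a<k_--\Delta$, so $G\ge\Delta^2/(\rho(0)k_f)$, and $\dot k_f\ge0$ when $k_f$ is small enough. Thus $\dot k_f\ge-ck_f$ whenever $k_f$ is below a fixed positive level, and $k_f$ is bounded away from zero. The solution stays in a compact subset of $\{\dot q_f>0\}$, which contradicts maximality.
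\end{IEEEproof}

\subsection{Energy Boundedness Analysis}
\begin{lemma}\label{lmB}
Under the standing hypotheses, for almost every $t\ge t_0$,
\[
\|\chi V\|\le c_1\eps\ \text{ and }\ \sqrt{2K}\ge\sqrt{\mh}A\eps\qquad\Longrightarrow\qquad\tfrac{d}{dt}\sqrt{2K}\le-4a .
\]
\end{lemma}
\begin{IEEEproof}
We have $\|\dot q\|\ge\sqrt{2K/\mh}\ge A\eps$. It therefore suffices to show that $\dot K\le-\eta\|\dot q\|/2$.

In Case I, $\dot q^\top z\ge\|\dot q\|^2/2$, so $\dot K\le-\|\dot q\|^2/(2\rho)+\bar d\|\dot q\|$. The claim follows from $\rho(2\bar d+\eta)\le\rho Y^2/\eta\le A\eps$.

In Case II, let $u=\Pi_\cU(-gz)$. Then $\dot q^\top u=z^\top u+\chi V^\top u\le c_1\bar u\eps\le\eta\le\bar P$, where the last step is (F3) with $\nu=0$. Hence $u\in\cU(\dot q)$, and so $\tau=u$. Also $z\ne0$, because $A>c_1$. By (F2) with $\nu=0$, both $-\te$ and $y=-\te-\eta z/\|z\|$ lie in $\cU$. In particular $\|\te\|\le\bar u$. By \eqref{proj},
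\begin{align*}
\dot K=(z+\chi V)^\top(u+\te)&\le-\eta\|z\|+\rho Y^2/4+2\bar uc_1\eps\\
&\le-\eta\|\dot q\|+\rho Y^2/4+(\eta+2\bar u)c_1\eps .
\end{align*}
Each of the last two terms is at most $\eta A\eps/4\le\eta\|\dot q\|/4$.
\end{IEEEproof}

\begin{theorem}\label{thE}
Under the standing hypotheses, every solution satisfies $K(t)\le E$ for $t\ge T_K$, and
\begin{equation}\label{band}
\dist(k^a(t),B_1)\le3\bar p\,\rho_0e^{-2\lambda t}\qquad\text{for }t\ge T_E,
\end{equation}
where
\[
T_K=t_0+\frac{\big(\sqrt{2K(t_0)}-\sqrt{2E}\big)^+}{4a},\qquad T_E=T_K+\frac\pi2\sqrt{\frac{\rho(t_0)}{\bar p}} .
\]
In Case I one may instead take $T_K=t_0+\mh^{3/2}\rho(t_0)/\sqrt{2E}$, so that both times are independent of the initial state. If $\rho_0\le\rho_*$, $K(0)\le E$ and $k^a(0)\in B_1$, then both bounds hold for all $t\ge0$.
\end{theorem}
\begin{IEEEproof}
Let $t\ge t_0$. On $\{K>E\}$ we have $\chi=0$, and Lemma~\ref{lmB} applies by \eqref{tune}. Lemma~\ref{lmC}(ii) gives the first claim.

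In Case I, on $\{K>E\}$,
\[
\dot K\le-(\|\dot q\|^2+\|\dot q\|^3)/\rho+\bar d\|\dot q\|\le-\|\dot q\|^3/\rho ,
\]
because $\rho\bar d\le A\eps\le\|\dot q\|$. Hence $1/\sqrt{2K}$ increases at a rate of at least $1/(\mh^{3/2}\rho(t_0))$ until $K\le E$. This gives the second value of $T_K$.

For $t\ge T_K$ we have $|P|\le\bar p$. Let $x=\dist(k^a,B_1)$. If $k^a>k_+$, then $k_f>2\Delta$, so $\omega=1$ and $G=-\Psi(x)/\rho$. If $k^a<k_-$, then $G\ge\Psi(x)/\rho$. Thus $\dot x\le\bar p-(x+x^2)/\rho$ on $\{x>0\}$. Put $\tilde x=x-3\bar p\rho$. On $\{\tilde x>0\}$,
\[
\dot{\tilde x}\le\bar p-3\bar p-\tilde x^2/\rho+6\lambda\bar p\rho\le-\bar p-\tilde x^2/\rho(t_0).
\]
Lemma~\ref{lmC}(iii) gives \eqref{band}. Under the hypotheses of the last assertion, $t_0=T_K=0$ and $\tilde x(0)<0$, so Lemma~\ref{lmC}(i) applies.
\end{IEEEproof}

\begin{remark}
Theorem 3 of \cite{DHW} asserts that $B_1$ itself is reached in finite time. That statement needs a correction. The compensation function used there vanishes quadratically at the ends of $B_1$, so the constant $s_{\min}$ in the proof is zero. With $\te=0$ and positive diagonal gains, that law gives $\dot x\ge-cx^2$ for $x=\dist(k^a,B_1)$. Hence $x(t)\ge(x(0)^{-1}+ct)^{-1}$ whenever $x(0)>0$. Theorem~\ref{thN}(c) shows that, for a persistently moving reference, no semi-passive law with asymptotic tracking can guarantee that the energy eventually stays in $B_1$. By \eqref{band}, our law reaches and keeps every neighborhood of $B_1$ in finite time.
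\end{remark}

\subsection{Global Convergence Analysis}
\begin{lemma}\label{lmD}
Assume the standing hypotheses and let $r=\|s\|_M$. At almost every $t\ge t_0$ at which \eqref{good} holds and $r>b\rho$,
\[
\dot r\le-2a,\qquad \tfrac{d}{dt}(r-b\rho)\le-a .
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{approx}, (F1) and \eqref{tune}, we have $K\le k_--3\Delta=E-\Delta$. Hence $\chi=1$ and $z=s$. Put
\[
y=\bar\nu^2\tau_d(\theta)-\te-\eta s/\|s\| .
\]
Then $\|y\|\le Y$, and $y\in\cU$ by (F2). In Case II, (F3) and \eqref{approx} give $\dot q^\top y\le\bar P-\eta+c_2\bar u\eps\le\bar P$. So $y\in\cU(\dot q)$ in both cases. Using $\dot M=C+C^\top$, and then \eqref{proj} and \eqref{approx}, we obtain
\[
r\dot r=s^\top\big(\tau+\te-M\dot V-CV\big)\le-\eta\|s\|+c_2\eps\|s\|+\rho Y^2/4 .
\]
Here $c_2\eps\le\eta/2$. Also, $r>b\rho$ gives $\rho Y^2\le\eta r/\sqrt{\mh}\le\eta\|s\|$. Therefore $r\dot r\le-\eta\|s\|/4\le-2ar$. The second inequality follows from $-b\dot\rho=2\lambda b\rho\le a$.
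\end{IEEEproof}

\begin{theorem}\label{thT}
Under the standing hypotheses there is a constant $c$, independent of the initial state and of the $\cD$-force, such that every solution satisfies
\begin{equation}\label{track}
\|e_p(t)\|+\|\dot e_p(t)\|\le c\,e^{-\lambda(t-T_s)}\quad\text{for }t\ge T_s,\qquad\text{with some }\ T_s\le c\big(1+\|e_p(0)\|+K(0)\big).
\end{equation}
The inputs $\tau$ and $\tau_f$ are bounded on $[0,\infty)$. If $\rho_0\le\rho_*$ and $e_p(0)=\dot e_p(0)=0$, then
\begin{equation}\label{onref}
\lambda\|e_p(t)\|+\|\dot e_p(t)\|\le3b\,\rho_0e^{-\lambda t}/\sqrt{\ml}\qquad\text{for all }t\ge0 .
\end{equation}
In particular, in Case I with $\sup_tK_d(t)<k_-$, one controller achieves \eqref{band} and \eqref{track} for all bounded forces. Only the constants and the times depend on the force bound.
\end{theorem}
\begin{IEEEproof}
The value of $c$ may change from line to line. For $t\ge t_0$ we have $b\rho\le\sqrt{\ml}\,\eps/4$, so
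\begin{equation}\label{small}
r\le b\rho\quad\Longrightarrow\quad\|s\|\le r/\sqrt{\ml}\le\eps/4 .
\end{equation}

\emph{Step 1: the set $\{N\le1\}$ is invariant after $t_0$.} Let $t'\ge t_0$ with $N(t')\le1$. Consider an interval starting at $t'$ on which $N\le2$. Condition \eqref{good} holds there, since $A_1\ge2$. By Lemma~\ref{lmD}, $r$ decreases whenever $r>\sqrt{\ml}\,\eps$. Hence $r\le\sqrt{\ml}\,\eps$ and $\|s\|\le\eps$ on the interval. Then \eqref{edot} and Lemma~\ref{lmC}(i) give $\lambda\|e\|\le\eps$. So $N\le1$ for as long as $N\le2$. By continuity, $N\le1$ for all $t\ge t'$.

\emph{Step 2: this set is reached.} Let $t_*=\inf\{t\ge t_0:N(t)\le1\}$, possibly infinite. Define
\[
t_1=t_0+\eps^{-1}\ln(2/\eps),\qquad t_2=t_1+\sqrt{2K(t_1)}/(4a),\qquad t_3=t_2+\sqrt{\mh}A_1\eps/a .
\]
On $[t_0,t_*)$ we have $h=0$, so $\dot\xi=-\eps\xi$. Hence $\xi\le\eps$ and $\|V\|\le c_1\eps$ on $[t_1,t_*)$.

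Lemmas~\ref{lmB} and~\ref{lmC}(ii) now give $\sqrt{2K}\le\sqrt{\mh}A\eps$ on $[t_2,t_*)$. There $\|s\|\le\|\dot q\|+\|V\|\le A_1\eps$, so \eqref{good} holds. Lemmas~\ref{lmD} and~\ref{lmC}(ii) give $r\le b\rho$ on $[t_3,t_*)$.

On this last interval, \eqref{small} and $N>1$ force $\lambda\|e\|>\eps$. By \eqref{edot}, $\|e\|$ decreases there at a rate of at least $3\eps/4$. Therefore
\[
t_*\le t_3+4\|e(t_3)\|/(3\eps).
\]
By \eqref{grow} before $t_0$ and Lemma~\ref{lmB} after $t_0$, we have $\sqrt{K(t)}\le c(1+\sqrt{K(0)})$ for all $t$. Hence $t_3\le c(1+\sqrt{K(0)})$. Since $\|\dot e\|\le\|\dot q\|+2v_d$ and $e(0)=e_p(0)$, it follows that
\[
t_*\le c\big(1+\|e_p(0)\|+K(0)\big).
\]

\emph{Step 3: the gate opens fully.} By Step 1, condition \eqref{good} holds for all $t\ge t_*$. By Lemma~\ref{lmD}, $r\le b\rho$ for $t\ge t_*+\sqrt{\ml}\,\eps/a$. From then on, \eqref{edot} and \eqref{small} show that $\|e\|$ decreases at a rate of at least $\eps/4$ whenever $\lambda\|e\|>\eps/2$. Thus $N\le1/2$ and $h=1$ for
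\[
t\ge t_4:=t_*+\sqrt{\ml}\,\eps/a+2/\lambda .
\]

\emph{Step 4: the clock catches up.} By \eqref{clock}, $\xi\ge(1+\eps)(1-\eps/4)\ge1+\eps/2$ for $t\ge t_5:=t_4+\eps^{-1}\ln(4/\eps)$. The lag $L=t-\theta$ then satisfies
\[
\dot L=-\min\{\xi-1,\lambda L\}\le-\min\{\eps/2,\lambda L\},\qquad L(t_5)\le t_5 .
\]
So $\lambda L\le\eps/2$ for $t\ge T_s:=(1+2/\eps)t_5$. This $T_s$ obeys the bound in \eqref{track}.

\emph{Step 5: the errors decay.} For $t\ge T_s$,
\[
\dot L=-\lambda L,\qquad \dot e=-\lambda e+s,\qquad \|s\|\le b\rho/\sqrt{\ml}\le\tfrac{\eps}{4}e^{-2\lambda(t-T_s)} .
\]
Both $L(T_s)$ and $\|e(T_s)\|$ are at most $\eps/(2\lambda)$. Hence $L+\|e\|+\|s\|\le ce^{-\lambda(t-T_s)}$. Now \eqref{track} follows from
\[
e_p=e+q_d(\theta)-q_d(t),\qquad \dot e_p=s-\lambda e+\lambda L\,\dot q_d(\theta)+\dot q_d(\theta)-\dot q_d(t).
\]

\emph{Step 6: the remaining claims.} For $t\ge T_s$ we have $z=s$, as in the proof of Lemma~\ref{lmD}. Hence $\|\tau\|\le g\|s\|\le2b/\sqrt{\ml}$. For large $t$, Theorem~\ref{thE} gives $k_f\ge\Delta$ and $|G|\le\Psi(3\bar p\rho)/\rho$, so $\tau_f$ is bounded there. Both inputs are continuous, so they are bounded on $[0,\infty)$.

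Finally, let $\rho_0\le\rho_*$ and $e_p(0)=\dot e_p(0)=0$. Then $t_0=0$, $\nu(0)=1$ and $N(0)=0$. Step 1 and Lemma~\ref{lmD} give $r\le b\rho$ for all $t$. By \eqref{edot} and \eqref{small}, $\lambda\|e\|\le\eps/4$. Thus $h\equiv1$, $\xi\equiv1+\eps$, $L\equiv0$ and $e=e_p$. Integrating $\dot e=-\lambda e+s$ gives $\lambda\|e\|\le b\rho_0e^{-\lambda t}/\sqrt{\ml}$, and \eqref{onref} follows.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thT} cannot be obtained by a finer analysis of the law in \cite{DHW}. In the notation of that paper, let $\te=0$, $k^a\in B_1$ and $\alpha=\sqrt{k^a/E^a}\ne1$. On the invariant set $\dot q^a=\alpha V^a$ one has $\dot e_p=(\alpha-1)\dot q_d-\alpha\psi e_p$. The errors $e_p$ and $\dot e_p$ then cannot both tend to zero unless $\dot q_d\to0$.
\end{remark}

\begin{remark}\label{floor}
The growth of the gain can be stopped by taking $\rho=\rho_\infty+\rho_0e^{-2\lambda t}$ with $0<\rho_\infty<\rho_*$. Up to the end of Step 4, the proofs use only that $\rho$ is positive and nonincreasing, that $|\dot\rho|\le2\lambda\rho$, and that $\rho\le\rho_*$ after $t_0$. One obtains $\dist(k^a,B_1)\le3\bar p\rho$ after $T_E$, and
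\[
\limsup_{t\to\infty}\big(\lambda\|e_p\|+\|\dot e_p\|\big)\le3b\rho_\infty/\sqrt{\ml}.
\]
This is ultimate boundedness from every initial state, with an arbitrarily small bound.
\end{remark}

\subsection{Power Flow Constraint and Injected Energy}
\begin{corollary}\label{coP}
For every locally integrable force, every solution satisfies $\dot q^\top\tau\le\bar P$. The net energy delivered to the environment obeys
\[
-\int_{t}^{t'}P\le K(t)+\bar P\,(t'-t)\qquad\text{for }0\le t<t' .
\]
Under the standing hypotheses, also $|P|\le\bar p$ for $t\ge T_K$, and $|P-P_d|\le c\,\bar d\,e^{-\lambda(t-T_s)}$ for $t\ge T_s$.
\end{corollary}
\begin{IEEEproof}
The first part follows from Theorem~\ref{thP} by integrating \eqref{bal}. The second follows from Theorems~\ref{thE} and~\ref{thT}, since $P-P_d=\dot e_p^\top\te$.
\end{IEEEproof}

When $\bar P<\infty$, the first bound limits the delivered energy however large the force is. The last bound shows that the power flow converges to the flow that the task itself requires.

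Semi-passivity restricts when energy is injected, but it does not restrict the amount. We now determine that amount. Let $W(t)=\int_0^tP_d$ be the external work along the reference, and put
\begin{equation}\label{J}
J(t)=\sup\sum_{i=1}^m\Big(W(\sigma_i)-W(\sigma_i')-(k_+-k_-)\Big).
\end{equation}
The supremum is over $m\ge0$ and $0\le\sigma_1\le\sigma_1'\le\dots\le\sigma_m\le\sigma_m'\le t$. Thus $J$ adds up the parts of the drops of $W$ that the band cannot absorb. It depends only on the reference, the force and the width of the band.

\begin{theorem}\label{thI}
Fix a $\cD$-force and let $H=(k_+-k_-)/2$.
\begin{enumerate}
\item[(a)] Consider any motion with $\|\dot e_p\|\le\gamma$ and $\dist(k^a,B_1)\le\gamma$, where $\gamma:[0,\infty)\to[0,\infty)$ is $C^1$ and nonincreasing. Then
\[
I(t)\ge J(t)-\gamma(0)-\bar d\Big(1+\frac{v_d}{H}\Big)\int_0^t\gamma .
\]
\item[(b)] Every solution under \eqref{clock}--\eqref{tauf} satisfies
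\[
I(t)\le J(t)+\big(k_+-k^a(0)\big)^++\bar d\int_0^t\|\dot e_p\| .
\]
\item[(c)] Under the standing hypotheses, every such solution has $\sup_{t\ge0}|I(t)-J(t)|<\infty$. If $I^*$ is the injected energy of a motion as in (a) with integrable $\gamma$, then $\sup_{t\ge0}(I(t)-I^*(t))<\infty$. If moreover $\rho_0\le\rho_*$, $e_p(0)=\dot e_p(0)=0$ and $k^a(0)=k_+$, then $\sup_{t\ge0}|I(t)-J(t)|\le c'\rho_0$, with $c'$ independent of $\rho_0$ and of the $\cD$-force.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $k_c$ be the midpoint of $B_1$. Put $\phi=H/(H+\gamma)$ and $\tilde k=k_c+\phi\,(k^a-k_c)$. Since $|k^a-k_c|\le H+\gamma$, we have $\tilde k\in B_1$. Moreover,
\[
|\dot\phi\,(k^a-k_c)|\le-\dot\gamma,\qquad \phi G\le G^+,\qquad |\phi P-P_d|\le\bar d\gamma+(1-\phi)\bar dv_d\le\bar d(1+v_d/H)\gamma .
\]
By \eqref{bal}, $\dot{\tilde k}\le P_d+F$, where $F=G^+-\dot\gamma+\bar d(1+v_d/H)\gamma\ge0$. Integrating over $[\sigma_i,\sigma_i']$ and using $\tilde k\in B_1$ gives
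\[
W(\sigma_i)-W(\sigma_i')-(k_+-k_-)\le\int_{\sigma_i}^{\sigma_i'}F .
\]
Summing over $i$ gives $J(t)\le\int_0^tF$, which implies (a).

(b) Consider the connected components of $\{\sigma\in[0,t]:k^a(\sigma)<k_+\}$. Since $k^a$ is uniformly continuous on $[0,t]$, only finitely many of them meet $\{k^a\le k_-\}$. Outside these components, $G^+=0$.

For the $i$th of them, let $\sigma_i$ be its left endpoint, and let $\sigma_i'$ be the last time in it at which $k^a\le k_-$. On this component $G\ge0$, and $G=0$ after $\sigma_i'$. Its contribution to $I(t)$ is therefore
\[
\int_{\sigma_i}^{\sigma_i'}G=k^a(\sigma_i')-k^a(\sigma_i)-\int_{\sigma_i}^{\sigma_i'}P\le k_--k^a(\sigma_i)+W(\sigma_i)-W(\sigma_i')+\bar d\int_{\sigma_i}^{\sigma_i'}\|\dot e_p\| .
\]
We have $k^a(\sigma_i)=k_+$, unless the component contains $0$, in which case $k^a(\sigma_i)=k^a(0)$. Summing over $i$ proves (b).

(c) By Theorems~\ref{thE} and~\ref{thT}, the solution satisfies the hypothesis of (a) with $\gamma$ a multiple of $e^{-\lambda t}$. The first two claims follow from (a) and (b). For the last claim, note that $K(0)=K_d(0)\le E$. By \eqref{onref} and the last assertion of Theorem~\ref{thE}, we may take $\gamma=3(\bar p+b/\sqrt{\ml})\rho_0e^{-\lambda t}$.
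\end{IEEEproof}

\subsection{Necessity of the Conditions}
\begin{theorem}\label{thN}
Let $\cD$ contain a ball centered at the origin. Suppose that for every $\cD$-force there is a semi-passive motion with $e_p\to0$ and $\dot e_p\to0$. Then the following hold.
\begin{enumerate}
\item[(a)] $\limsup_{t\to\infty}K_d(t)\le k_-$.
\item[(b)] If $\ddot q_d$ is uniformly continuous, then for every $d\in\cD$,
\[
\dist(\tau_d(t)-d,\,\cU)\to0,\qquad\limsup_{t\to\infty}\dot q_d(t)^\top(\tau_d(t)-d)\le\bar P .
\]
\item[(c)] Unless $\dot q_d\to0$, there is a $\cD$-force under which every such motion has $k^a<k_-$ at arbitrarily large times.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For $v>0$ let $S_v=\{t:\|\dot q_d(t)\|\ge v\}$. Let $\te=-\delta\dot q_d$ on $S_v$ and $\te=0$ elsewhere. This is a $\cD$-force when $\delta>0$ is small. Take any semi-passive motion under this force with $e_p,\dot e_p\to0$.

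For large $t$ we have $P\le-\delta v^2/2$ on $S_v$, and $P=0$ off $S_v$. Also $\dot k^a\le P$ on $\{k^a\ge k_-\}$. Since $\dot k^a=0$ almost everywhere on $\{k^a=k_-\}$, the derivative of $(k^a-k_-)^+$ equals $\dot k^a$ almost everywhere on $\{k^a\ge k_-\}$. This nonnegative function is therefore eventually nonincreasing, with derivative at most $-\delta v^2/2$ on $S_v\cap\{k^a\ge k_-\}$. Hence
\begin{equation}\label{fin}
S_v\cap\{k^a\ge k_-\}\quad\text{has finite measure.}
\end{equation}

(a) Suppose that $\limsup K_d>k_-$. Since $K_d$ is Lipschitz, the set $\{K_d\ge k_-+\beta\}$ has infinite measure for some $\beta>0$. It lies in $S_v$ for $v=\sqrt{2k_-/\mh}$. At large times in this set we have $k^a\ge K>k_-$, because $K-K_d\to0$. This contradicts \eqref{fin}.

(b) Take the constant force $d$. We have $\frac{d}{dt}(M\dot q)=C^\top\dot q+\tau+d$. The same identity holds along the reference with $\tau_d$ in place of $\tau+d$. Subtracting and integrating, we obtain for each fixed $\ell>0$
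\[
\frac1\ell\int_t^{t+\ell}(\tau+d-\tau_d)\to0\qquad(t\to\infty).
\]
The mean of $\tau$ lies in $\cU$ by convexity, and $\tau_d$ is uniformly continuous. Letting $\ell\to0$ gives the first claim.

Likewise, $K(t+\ell)-K(t)-\int_t^{t+\ell}\dot q^\top d\le\bar P\ell$. Since $\dot K_d=\dot q_d^\top\tau_d$, the left side differs by $o(1)$ from $\int_t^{t+\ell}\dot q_d^\top(\tau_d-d)$. Uniform continuity gives the second claim.

(c) Since $\dot q_d$ is Lipschitz and does not tend to zero, $S_v$ has infinite measure for small $v$. The claim follows from \eqref{fin}.
\end{IEEEproof}

\begin{remark}\label{sharp}
Let the reference be periodic, and let $\cD$ be compact and contain a ball centered at the origin. In Case I, semi-passive asymptotic tracking under all $\cD$-forces is possible if $\max K_d<k_-$ and impossible if $\max K_d>k_-$.

In Case II, suppose that $\cU=-\cU$ and $\cD=-\cD$. Then (F2) with $\nu=1$ gives $\pm\tau_d-d+w\in\cU$, and convexity gives (F2) for all $\nu$. If in addition $\bar P=\infty$ or $K_d$ is constant, then (F3) also reduces to $\nu=1$. In these situations Assumption~\ref{as2} is exactly the strict form of the conditions in Theorem~\ref{thN}(a) and (b).
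\end{remark}

\section{Analytical Example}
\subsection{Settings}
We use the two-link arm of \cite[Sec.~IV]{DHW}, which satisfies Assumption~\ref{as1}, and the band $B_1=[9,11]$~J chosen there. The values below are computed from the theorems and do not come from simulation.

Let $q_d(t)=(\Omega t,\pi/2)^\top$ with $\Omega>0$, so that the tip moves on a circle. In SI units,
\[
K_d=0.613275\,\Omega^2,\qquad \tau_d=(0,\ 0.38125\,\Omega^2)^\top .
\]
Let $\cD=[-0.9,0.9]^2$. This set contains the values of Disturbances 1 and 3 of \cite{DHW}.

\subsection{Critical Speeds}
Without actuator limits, the condition is $K_d<9$. This gives the critical speed $\Omega\approx3.83$~rad/s. The torque limit $\cU=[-5,5]^2$ adds the condition $0.38125\,\Omega^2+0.9<5$ and lowers the critical speed to about $3.28$~rad/s. A further power limit $\bar P=2.7$~W adds $0.9\,\Omega<2.7$ and lowers it to $3$~rad/s.

In each case Theorem~\ref{thT} gives global tracking below the critical speed. Above it, Theorem~\ref{thN} shows that no semi-passive controller tracks asymptotically under all $\cD$-forces.

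\subsection{Injected Energy}
Let $\Omega$ be below the critical speed. We evaluate \eqref{J} for three forces.
\begin{itemize}
\item For $\te=(0.5\cos2t,\ 0.5\sin1.5t)^\top$, we have $W=0.25\,\Omega\sin2t$. Every drop of $W$ is smaller than $2$~J, so $J\equiv0$. The total injected energy is finite.
\item For the drag $\te=(-0.5,0)^\top$, we have $J(t)=(0.5\,\Omega t-2)^+$. Hence $I(t)=0.5\,\Omega t+O(1)$.
\item For $\te=(0.9\cos t,0)^\top$, each descending arc of $W$ contributes $(1.8\,\Omega-2)^+$. Hence $I(t)=(1.8\,\Omega-2)^+t/(2\pi)+O(1)$.
\end{itemize}
In the last case the force does no work on average. Even so, for $\Omega>10/9$, every motion with exponentially decaying velocity and energy errors must inject energy at a positive mean rate.

\section{Discussion and Limitation}
Theorems~\ref{thE} and~\ref{thT} replace the local ultimate bound of \cite{DHW} by global convergence to zero, for references below the passivity threshold. For faster references we make no tracking claim. Theorem~\ref{thN} shows that convergence under all small forces is impossible once $\limsup K_d>k_-$.

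The improvement has costs. The law has two extra states and needs the past values of the reference. It uses $M$ and exact measurements of $q$ and $\dot q$. Exact convergence relies on a gain that grows without bound, so with noise or sampling the floor of Remark~\ref{floor} is the appropriate choice. We have not analyzed those effects. The closed loop also resists $\cD$-forces rather than yielding to them. Safety in contact therefore rests on the torque limit, Theorem~\ref{thP} and the first part of Corollary~\ref{coP}, which hold for all locally integrable forces.

Condition \eqref{tune} is conservative, and a small $\eps$ lengthens the transient. The boundary cases of the feasibility conditions are not settled. Outside the situations of Remark~\ref{sharp}, we do not know whether (F2) and (F3) are needed for $\nu<1$.

\section{Conclusion}
For the systems of Assumption~\ref{as1}, semi-passivity is compatible with global asymptotic tracking under unknown bounded forces when the kinetic energy of the reference stays below the passivity threshold by a margin. For periodic references this threshold cannot be raised. The proposed law injects the energy \eqref{J} up to a bounded term, and no motion with exponentially decaying velocity and energy errors saves more than a constant. Under the feasibility conditions of Assumption~\ref{as2}, the same holds with hard limits on torque and actuator power. Sampled implementations and compliant behavior in contact remain to be studied.

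\end{document}
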